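\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\seq}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\domain}{\mathcal X}
\newcommand{\init}{\mathcal I}
\newcommand{\unsafe}{\mathcal U}
\newcommand{\Lie}{\mathfrak L}
\newcommand{\qm}{\mathbf{QM}}
\newcommand{\cl}[1]{\overline{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Polylogarithmic Robustness Threshold for Complete SDP-Based Safety Verification over Unbounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Robustness Threshold for Verification over Unbounded Domains}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
Homogenization lets semidefinite programming (SDP) search for barrier certificates of polynomial systems over unbounded domains. The known completeness results for this search assume that a certificate exists. We determine how robustly safe a system must be for this assumption to be guaranteed.

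We measure errors in a vector field of degree $d$ on $\Real^n$ relative to $\norm{\seq x}^d$, measure errors in the semialgebraic sets of the problem relative to $\norm{\seq x}$, and let the tolerated relative error decay like $(\log\norm{\seq x})^{-\alpha}$. If $\alpha<1/n$, every robustly safe system has a barrier certificate of the form $B_1+\sqrt{1+\norm{\seq x}^2}\,B_2$ with polynomials $B_1,B_2$, and an explicit sound SDP hierarchy proves its safety. If $n\ge16$ and $\alpha>1/(n-15)$, no sound effective proof system proves the safety of all robustly safe systems, even for one fixed homogeneous vector field. When all dimensions are considered together, the dichotomy is exact: for every nonincreasing law of decay, either the SDP hierarchy is complete or no sound effective method is.

\keywords{Safety \and Barrier certificates \and Semidefinite programming \and Homogenization \and Converse theorems \and Undecidability}
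\end{abstract}

\section{Introduction}\label{sec:intro}

The safety problem asks whether a solution of a differential equation can lead from an initial state to an unsafe one. A \emph{barrier certificate} \cite{pj04} excludes this by means of a function whose zero set separates the two kinds of states and can be crossed in one direction only. For polynomial systems, such functions are usually sought by sum-of-squares optimization, which reduces to semidefinite programming (SDP) \cite{pj04,kong13}.

A completeness theorem for this approach has two halves. Safe systems must have certificates, and the SDP must be able to find them. Over bounded domains, the first half is given by converse theorems for systems that remain safe under small disturbances \cite{ws16,ratschan18,liu22}, and the second rests on Putinar's Positivstellensatz \cite{putinar93}. Robustness also yields terminating algorithms and complete calculi for bounded problems \cite{franzle99,ratschan14,pq26}.

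Over unbounded domains, Wu, Feng, Gan, Wang, Xia and Zhan \cite{wu24} addressed the second half. Using homogenization \cite{hny23}, they moved the problem to a hemisphere and gave sum-of-squares characterizations of polynomial certificates and of \emph{semialgebraic} certificates $B_1+\sqrt{1+\norm{\seq x}^2}\,B_2$. The first half does not follow by applying a compact converse theorem on the hemisphere. A small disturbance there can carry a state to infinity and later bring it back, and no small relative error in the original system has that effect. The converse theorem of Maghenem and Ghanbarpour \cite{mg22} allows unbounded sets, but it produces smooth functions that need not have a finite description. Sehnalov\'a and Korda \cite{sk26} use the same hemisphere to describe reachability from compact initial sets exactly by linear programs over measures, which they approximate by SDPs.

Some hypothesis is unavoidable, because polynomial differential equations simulate Turing machines \cite{gcb08}. The question is therefore how much robustness \emph{at infinity} makes safety provable, and whether another method could do with less than homogenization needs. We show that the critical relative margin is a power of $1/\log\norm{\seq x}$, and that homogenization is essentially optimal.

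\paragraph{Contributions.}
We consider polynomial vector fields on $\Real^n$ with closed semialgebraic domain, initial set and unsafe set, all possibly unbounded. Robustness refers to relative errors both in the field and in the sets (Def.~\ref{def:robust}).
\begin{enumerate}
\item We prove a converse theorem. Safety with a relative margin of order $(\log\norm{\seq x})^{-\alpha}$, where $\alpha<1/n$, is equivalent to each of the following: safety with a constant relative margin, the existence of a semialgebraic barrier certificate that is strict up to infinity, and feasibility of an explicit SDP hierarchy. (See Thm.~\ref{thm:converse} in Sect.~\ref{sec:converse}.)
\item We show that the exponent is asymptotically optimal. For $n\ge16$ and $\alpha>1/(n-15)$, no sound effective method is complete, even for a fixed homogeneous field, a single initial point and an unsafe ball. (See Thm.~\ref{thm:hard} in Sect.~\ref{sec:hard}.)
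\item We classify all nonincreasing margins when the dimension is unrestricted. The SDP hierarchy is complete for a margin exactly when some sound effective method is. (See Thm.~\ref{thm:dichotomy} in Sect.~\ref{sec:threshold}.)
\end{enumerate}

Several ingredients come from earlier work. Shortening a perturbed trajectory in a compact set by a pigeonhole argument goes back at least to Fr\"anzle \cite{franzle99}; see also \cite{ratschan18}. Pseudo-orbits in $\Real^n$ and on the Poincar\'e sphere have been compared for linear and affine systems in \cite{colonius22,cs24}. Our main tool, Prop.~\ref{prop:lift}, is a quantitative comparison of this kind for arbitrary polynomial systems and semialgebraic sets.

The lower bound uses clocked copying \cite{branicky95,gcb08} and the coding of stacks by real numbers \cite{ss95}. The closest simulation is that of Bournez \cite{bournez26}, which also has a four-phase clock and controls errors through the heights of the stacks. There the scale of the computation is an exact, frozen parameter, and the tolerated disturbance is a large power of it. Here every coordinate is disturbed, the scale changes during the run, and almost every coordinate is used at almost the full precision that the disturbance permits. Stability of homogeneous polynomial fields was recently shown to be undecidable \cite{korda26,sll26}; those results concern undisturbed systems.

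\paragraph{Organization.}
Sect.~\ref{sec:pre} collects the tools we cite, and Sect.~\ref{sec:problem} defines robust safety and certificates. Sect.~\ref{sec:converse} proves the converse theorem and Sect.~\ref{sec:hard} the lower bound. Sect.~\ref{sec:threshold} combines them, and Sect.~\ref{sec:summary} concludes.

\section{Preliminaries}\label{sec:pre}

\paragraph{Basic Notations.}
Vectors are written in boldface, $\seq a\cdot\seq b$ is the inner product, and $\norm{\cdot}$ and $\dist$ are Euclidean. We put $\br{\seq x}=\sqrt{1+\norm{\seq x}^2}$. Points of $\Real^{n+1}$ are written $\seq y=(y_0,\seq y')$ with $\seq y'\in\Real^n$; a prime never denotes a derivative. The Lie derivative of $B$ along $\seq f$ is $\Lie_{\seq f}B=\nabla B\cdot\seq f$. Curves are Lipschitz, and statements about their derivatives are meant almost everywhere.

\paragraph{Semialgebraic Sets.}
We use the following facts from \cite[Ch.~2]{bcr98}. Sets that are first-order definable over the real field are semialgebraic. A closed semialgebraic set is a finite union of \emph{basic} sets $\{g_1\ge0,\dots,g_m\ge0\}$. Every point in the closure of a semialgebraic set is the endpoint of a continuous arc that otherwise lies in the set (curve selection). A semialgebraic function that tends to $0$ as $t\downarrow0$ is $O(t^\kappa)$ for some $\kappa>0$. We also use the decidability of the first-order theory of the reals \cite{tarski51}, and the density of polynomials in $\mathcal C^1$ of a closed ball.

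\paragraph{Putinar's Theorem.}
The quadratic module $\qm(g_1,\dots,g_m)$ consists of the polynomials $\sigma_0+\sum_i\sigma_ig_i$ in which every $\sigma_i$ is a sum of squares. Its members are nonnegative on $\{g_1\ge0,\dots,g_m\ge0\}$. If it contains $N-\norm{\seq x}^2$ for some $N$, then it contains every polynomial that is strictly positive on that set \cite{putinar93}.

\section{Problem Formulation}\label{sec:problem}

\paragraph{Safety Verification Problems.}
A \emph{problem} $P=(\seq f,\domain,\init,\unsafe)$ consists of a polynomial vector field $\seq f$ on $\Real^n$ and nonempty closed semialgebraic sets $\init,\unsafe\subseteq\domain\subseteq\Real^n$. Throughout, $d=\max(1,\deg\seq f)$. The problem is \emph{unsafe} if some solution $\seq x:[0,T]\to\domain$ of $\dot{\seq x}=\seq f(\seq x)$ starts in $\init$ and ends in $\unsafe$, and \emph{safe} otherwise. It is \emph{rational} if all its polynomials have rational coefficients. A \emph{sound effective method} is a recursively enumerable set of safe rational problems. This covers every sound proof system whose proofs can be checked by an algorithm.

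\paragraph{Robust Safety.}
A \emph{profile} is a nonincreasing function $\rho:[0,\infty)\to(0,1]$. It prescribes the relative error that is tolerated at the \emph{height} $s=\log\br{\seq x}$. The main examples are
\[
\rho_\alpha(s)=(1+s)^{-\alpha},\qquad\alpha\ge0.
\]

\begin{definition}[Robust Safety]\label{def:robust}
Let $\rho$ be a profile, let $\epsilon>0$, and put $E(\seq x)=\epsilon\,\rho(\log\br{\seq x})\br{\seq x}$. An \emph{$(\epsilon,\rho)$-violation} of $P$ is a curve $\seq x:[0,T]\to\Real^n$, $T\ge0$, along which
\[
\norm{\dot{\seq x}-\seq f(\seq x)}\le E(\seq x)\br{\seq x}^{d-1},\qquad \dist(\seq x,\domain)\le E(\seq x),
\]
and whose endpoints satisfy $\dist(\seq x(0),\init)\le E(\seq x(0))$ and $\dist(\seq x(T),\unsafe)\le E(\seq x(T))$. The problem is \emph{$\rho$-robustly safe} if it has no $(\epsilon,\rho)$-violation for some $\epsilon>0$.
\end{definition}

For the constant profile $\rho_0=1$, the disturbance of the field is bounded by $\epsilon\br{\seq x}^d$. The vector of monomials of degree at most $d$ has norm comparable to $\br{\seq x}^d$. Hence, up to a constant factor, these are exactly the disturbances caused by time-varying errors of size $\epsilon$ in all coefficients of $\seq f$, including those that are zero. A faster decaying profile gives a weaker hypothesis.

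\paragraph{Homogenized Systems.}
As in \cite{wu24}, we map $\Real^n$ onto the open upper unit hemisphere by $\pi(\seq x)=(1,\seq x)/\br{\seq x}$. For a closed semialgebraic set $\mathcal K$, let $\cl{\mathcal K}$ be the closure of $\pi(\mathcal K)$. It is compact and semialgebraic, and if $\seq p\in\cl{\mathcal K}$ has $p_0>0$, then $\seq p'/p_0\in\mathcal K$. For a basic set that is closed at infinity in the sense of \cite{hny23,wu24}, one obtains $\cl{\mathcal K}$ by homogenizing the defining polynomials. We do not need that assumption. Define the polynomial maps
\[
\tilde{\seq f}(\seq y)=y_0^d\seq f(\seq y'/y_0),\qquad h(\seq y)=\seq y'\cdot\tilde{\seq f}(\seq y),\qquad \seq F(\seq y)=(0,\tilde{\seq f}(\seq y))-h(\seq y)\seq y.
\]
The field $\seq F$ is the classical Poincar\'e compactification of $\seq f$. It is the homogenized system of \cite{wu24} after a change of time. Indeed, direct computation gives
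\begin{equation}\label{eq:pi}
\begin{gathered}
D\pi(\seq x)\seq f(\seq x)=\br{\seq x}^{d-1}\seq F(\pi(\seq x)),\\
\norm{D\pi(\seq x)}\le\frac1{\br{\seq x}},\qquad
\norm{\pi(\seq x)-\pi(\seq z)}\le\frac{2\norm{\seq x-\seq z}}{\br{\seq x}}.
\end{gathered}
\end{equation}

\paragraph{Barrier Certificates.}
We impose the condition of Prajna and Jadbabaie \cite{pj04} in its strict form, at finite and infinite points alike.

\begin{definition}[Strict Certificate]\label{def:cert}
A \emph{strict certificate} for $P$ is a polynomial $b\in\Real[\seq y]$ such that
\[
b<0\text{ on }\cl\init,\qquad b>0\text{ on }\cl\unsafe,\qquad \Lie_{\seq F}b<0\text{ on }\cl\domain\cap\{b=0\}.
\]
\end{definition}

Given such a $b$, the function $B(\seq x)=\br{\seq x}^{\deg b}\,b(\pi(\seq x))$ has the form $B_1(\seq x)+\br{\seq x}B_2(\seq x)$ with polynomials $B_1,B_2$, which is the form introduced in \cite{wu24}. It is negative on $\init$ and positive on $\unsafe$, and by \eqref{eq:pi} it satisfies $\Lie_{\seq f}B<0$ on $\domain\cap\{B=0\}$.

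Two examples explain this choice. The first shows that a converse theorem needs the square root, for a reason familiar from the separation of semialgebraic sets \cite{mostowski76}. The second shows that it cannot use the exponential-type condition $\Lie_{\seq f}B\le\lambda B$ of \cite{kong13,wu24}.

\begin{example}
Let $\seq f=(x_1,-x_2)$, $\domain=\Real^2$, $\init=\{2x_2+|x_1|\ge0\}$ and $\unsafe=\mathcal C\cap\{\norm{\seq x}\ge1\}$, where $\mathcal C=\{x_2+2|x_1|\le0\}$. Then $b=-2y_2-1$ is a strict certificate: we have $y_2\ge-1/\sqrt5$ on $\cl\init$, $y_2\le-2/\sqrt{10}$ on $\cl\unsafe$, and $\Lie_{\seq F}b=-3/4-y_1^2$ where $b=0$. Suppose that a polynomial is nonpositive on $\init$ and positive on $\unsafe$. Its leading form is nonpositive on $\init$ and nonnegative on $\mathcal C$. If this form is odd, it vanishes near $(1,0)$. If it is even, it vanishes on $\mathcal C$, because $-\mathcal C\subseteq\init$. Both are impossible.
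\end{example}

\begin{example}
Let $f=x^3-x$, $\domain=\Real$, $\init=\{0\}$ and $\unsafe=\{x^2\ge4\}$. Then $b=y_1^2-1/5$, which vanishes at $x=\pm1/2$, is a strict certificate. Suppose that $B=B_1+\br xB_2$ is positive on $\unsafe$ and satisfies $\Lie_fB\le\lambda B$ for a constant $\lambda$. The solutions from $\pm2$ sweep out $\unsafe$ in finite time, so $B$ is bounded. The substitution $x=(t-1/t)/2$ turns $B$ into a Laurent polynomial that is bounded on $t>0$. Hence $B$ is constant and cannot separate $\init$ from $\unsafe$.
\end{example}

We can now state the question of this paper: \textbf{for which profiles $\rho$ can every $\rho$-robustly safe problem be proved safe, by SDP or by any other method?}

\section{A Converse Theorem over Unbounded Domains}\label{sec:converse}

Fix a problem $P$. Let $L\ge1$ be an integer that bounds both $|h|$ and the Lipschitz constant of $\seq F$ on the ball $\norm{\seq y}\le2$, and put $K=4(1+L)3^L$.

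\begin{definition}
A \emph{$\delta$-path} is a curve $\seq\gamma:[0,T]\to\Real^{n+1}$, $T\ge0$, along which $\norm{\dot{\seq\gamma}-\seq F(\seq\gamma)}\le\delta$ and $\dist(\seq\gamma,\cl\domain)\le\delta$. It is \emph{connecting} if it starts within $\delta$ of $\cl\init$ and ends within $\delta$ of $\cl\unsafe$.
\end{definition}

\subsection{From the Hemisphere Back to $\Real^n$}

A connecting path may travel along the equator $\{y_0=0\}$ for a long time. There it records the direction of the state but forgets its height, so a curve in $\Real^n$ that follows the same directions will in general return at the wrong height. We first shorten the visit, which bounds the mismatch by $O(\eta^{1-n})$ at the price of errors $O(\eta)$. We then absorb the mismatch at rate $\eta$ during the descent. This is possible if the descent starts at a height of order $\eta^{-n}$, which is the origin of the exponent $1/n$.

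\begin{lemma}\label{lem:short}
Let $0<\eta\le1$, and let $\seq\gamma$ be an $\eta$-path whose image is covered by $N$ sets of diameter at most $\eta$. Then there is a $K\eta$-path with the same endpoints and of duration at most $N+1$ that stays within $K\eta$ of the image of $\seq\gamma$.
\end{lemma}

\begin{proof}
Label each integer $0\le j<\lfloor T\rfloor$ by one covering set that contains $\seq\gamma(j)$. Suppose that $j\le l$ have the same label. For $t\in[0,1]$, put
\[
\seq v(t)=\seq\gamma(l+t)-\seq\gamma(j+t),\qquad \seq\beta(t)=\seq\gamma(j+t)+t\,\seq v(t).
\]
Both $\seq\gamma$ and $\seq\beta$ stay in the ball of radius $2$. Since $\norm{\seq v(0)}\le\eta$ and $\norm{\dot{\seq v}}\le L\norm{\seq v}+2\eta$, Gr\"onwall's inequality gives $\norm{\seq v}\le3e^L\eta$. Moreover, $\dot{\seq\beta}=(1-t)\dot{\seq\gamma}(j+t)+t\dot{\seq\gamma}(l+t)+\seq v$, so
\[
\norm{\dot{\seq\beta}-\seq F(\seq\beta)}\le\eta+(1+L)\norm{\seq v}\le K\eta,\qquad
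\dist(\seq\beta,\cl\domain)\le\eta+\norm{\seq v}\le K\eta.
\]
Thus $\seq\beta$ is a $K\eta$-path of duration $1$ from $\seq\gamma(j)$ to $\seq\gamma(l+1)$.

Start with $j=0$. While $j<\lfloor T\rfloor$, take the last $l$ with the label of $j$, follow $\seq\beta$, and replace $j$ by $l+1$. No label is used twice, so there are at most $N$ such steps. Finish by following $\seq\gamma$ on $[\lfloor T\rfloor,T]$. \qed
\end{proof}

The next lemma says that far from the origin, a change of height hardly affects the relative distance to a semialgebraic set. Write $\cl{\mathcal K}_t=\cl{\mathcal K}\cap\{y_0=t\}$.

\begin{lemma}\label{lem:slice}
For every closed semialgebraic set $\mathcal K$ there is $\kappa>0$ such that the following holds for all sufficiently small $\tau>0$. If $\seq p\in\cl{\mathcal K}$, $p_0\le\tau$ and $0<t\le\tau$, then $\dist(\seq p,\cl{\mathcal K}_t)\le\tau^\kappa$.
\end{lemma}

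\begin{proof}
If $\mathcal K$ is bounded, there is no such $\seq p$ for small $\tau$. Otherwise $\cl{\mathcal K}_0\neq\emptyset$. By curve selection, each $\seq p\in\cl{\mathcal K}_0$ is the endpoint of an arc in $\pi(\mathcal K)$. On every initial part of this arc, $y_0$ takes all small positive values. Hence $\dist(\seq p,\cl{\mathcal K}_t)\to0$ as $t\downarrow0$. These functions of $\seq p$ are $1$-Lipschitz, so the convergence is uniform on the compact set $\cl{\mathcal K}_0$. Conversely, by compactness of $\cl{\mathcal K}$, the set $\cl{\mathcal K}_t$ lies in any given neighborhood of $\cl{\mathcal K}_0$ for small $t$.

The Hausdorff distance between $\cl{\mathcal K}_t$ and $\cl{\mathcal K}_0$ is therefore a semialgebraic function of $t$ that tends to $0$. For some $\kappa>0$ and all small $t$, it is at most $t^\kappa/2$. The triangle inequality completes the proof. \qed
\end{proof}

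\begin{proposition}\label{prop:lift}
There are constants $C,\eta_0>0$, depending only on $P$, with the following property. Let $0<\eta\le\eta_0$, and suppose that there is a connecting $\exp(-C\eta^{-n})$-path. Then $P$ has a $(C\eta,\rho_0)$-violation along which $\log\br{\seq x}\le C\eta^{-n}$.
\end{proposition}

\begin{proof}
Implied constants depend only on $P$, and $\eta$ is sufficiently small. The equator is a sphere of dimension $n-1$, so its $\eta$-neighborhood is covered by $N=O(\eta^{1-n})$ sets of diameter at most $\eta$. Put
\[
H=L(L+1)(N+1)/\eta=O(\eta^{-n}),\qquad\delta=e^{-7H}.
\]
Since $H\ge1/\eta$, each fixed positive power of $e^{-H}$ is $o(\eta)$. If $C$ is large enough, the hypothesis provides a connecting $\delta$-path $\seq\gamma:[0,T]\to\Real^{n+1}$. Its first coordinate satisfies $|\dot\gamma_0+h(\seq\gamma)\gamma_0|\le\delta$. Wherever $\gamma_0\ge e^{-3H}$, the function $\sigma=-\log\gamma_0$ therefore satisfies
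\begin{equation}\label{eq:sigma}
|\dot\sigma-h(\seq\gamma)|\le\eta,\qquad|\dot\sigma|\le L+1.
\end{equation}

\emph{Step 1: shortening the visits to infinity.}
Call a connected component of $\{t\in[0,T]\mid\gamma_0(t)<e^{-H}\}$ a \emph{visit} if it meets the compact set $\{t\mid\gamma_0(t)\le e^{-3H}\}$. There are finitely many visits. In each of them, let $t_1\le t_2$ be the first and last times at which $\gamma_0\le e^{-3H}$. On $[t_1,t_2]$ the path is within $\eta$ of the equator. Replace this portion by the \emph{shortcut} of Lem.~\ref{lem:short}, which lasts at most $N+1$. The result is a $K\eta$-path $\hat{\seq\gamma}$ with the same endpoints as $\seq\gamma$.

\emph{Step 2: assigning heights.}
We define a function $s$ along $\hat{\seq\gamma}$. Outside the visits, and before $t_1$ within a visit, put $s=\sigma$. On a shortcut, let $s$ start at $3H$ and solve $\dot s=h(\hat{\seq\gamma})$. It stays within $L(N+1)\le H/2$ of $3H$. Denote its final value by $3H+\Delta$. On the remainder of the visit, in the original time, put
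\[
s(t)=\sigma(t)+\sgn(\Delta)\max\{0,\,|\Delta|-\eta(t-t_2)\}.
\]

The function $s$ is continuous. Indeed, $\sigma(t_1)=3H$ unless $t_1=0$, and $\sigma(t_2)=3H$ unless $t_2=T$; in the exceptional cases there is nothing to match. The correction term vanishes after time $|\Delta|/\eta\le H/(L+1)$. By \eqref{eq:sigma}, $\sigma$ needs time at least $2H/(L+1)$ to fall from $3H$ to $H$. So the correction has vanished whenever the path leaves a visit. By construction,
\begin{equation}\label{eq:s}
|\dot s-h(\hat{\seq\gamma})|\le2\eta,\qquad s\le4H.
\end{equation}

Call a time \emph{modified} if it lies on a shortcut or on the remainder of a visit after its shortcut. We have the following two cases.
\begin{itemize}
\item At a modified time, $s\ge H/2$, and $\hat{\seq\gamma}$ is within $(K+1)\eta$ of a point $\seq p\in\cl\domain$ with $p_0\le2e^{-H}$.
\item At any other time, $e^{-s}=\hat\gamma_0\ge e^{-3H}$, and $\hat{\seq\gamma}$ is within $\delta$ of a point $\seq p\in\cl\domain$.
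\end{itemize}

\emph{Step 3: the curve in $\Real^n$.}
Put $\seq x=e^s\hat{\seq\gamma}'$ and $\seq z=(e^{-s},\hat{\seq\gamma}')$, so that $(1,\seq x)=e^s\seq z$. In both cases above, $\norm{\seq z-\hat{\seq\gamma}}=O(\eta)$. Consequently,
\[
\br{\seq x}=e^s(1+O(\eta)),\qquad \seq f(\seq x)=e^{ds}\tilde{\seq f}(\seq z).
\]
In particular, $\log\br{\seq x}=O(\eta^{-n})$. From \eqref{eq:s} and the definition of $\seq F$ we get
\begin{align*}
\dot{\seq x}&=e^s\big(\dot s\,\hat{\seq\gamma}'+\tilde{\seq f}(\hat{\seq\gamma})-h(\hat{\seq\gamma})\hat{\seq\gamma}'+O(\eta)\big)\\
&=e^s\big(\tilde{\seq f}(\seq z)+O(\eta)\big)
=e^{(1-d)s}\big(\seq f(\seq x)+O(\eta)\br{\seq x}^d\big).
\end{align*}
In the new time $\int e^{(1-d)s}\,dt$, this is the required differential inequality.

It remains to bound the distances. At a modified time, apply Lem.~\ref{lem:slice} with $\tau=e^{-H/2}$ and $t=e^{-s}$. It gives $\seq q\in\cl\domain$ with $q_0=e^{-s}$ and $\norm{\seq q-\seq p}\le\eta$. Then $e^s\seq q'\in\domain$ and $\norm{\seq x-e^s\seq q'}=O(\eta)\br{\seq x}$. At any other time, $\seq p'/p_0\in\domain$ and $\norm{\seq x-\seq p'/p_0}=O(\delta e^{6H})=O(\eta)$. At the two endpoints, the point $\seq p$ may be chosen in $\cl\init$ and in $\cl\unsafe$, respectively, and the same argument applies to these sets. \qed
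\end{proof}

\subsection{Certificates and a Complete SDP Hierarchy}

Once connecting paths are excluded, we are in a compact situation. The following lemma is a variant of the compact converse theorems \cite{ratschan18,liu22}. We prove the form that we need.

\begin{lemma}\label{lem:smooth}
Suppose that there is no connecting $\delta$-path, where $0<\delta\le1$, and put $r=\delta/(L+2)$. Then there is a smooth function $V:\Real^{n+1}\to[0,1]$ with $V=0$ on $\cl\init$, $V=1$ on $\cl\unsafe$, and
\begin{equation}\label{eq:V}
\nabla V(\seq y)\cdot(\seq F(\seq y)+\seq w)\le0\quad\text{whenever }\dist(\seq y,\cl\domain)\le r\text{ and }\norm{\seq w}\le r.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the set of endpoints of $\delta$-paths that start within $\delta$ of $\cl\init$. By the Arzel\`a--Ascoli theorem, it is a countable union of compact sets, hence measurable. It contains the $\delta$-neighborhood of $\cl\init$ and misses that of $\cl\unsafe$. Let $\varphi$ be a smooth probability density supported in the ball of radius $r$, and put $V=1-\varphi*\mathbf 1_{\mathcal R}$. Then $V$ has the stated values on $\cl\init$ and $\cl\unsafe$.

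Given $\seq y$ and $\seq w$ as in \eqref{eq:V}, solve $\dot{\seq\gamma}=\seq F(\seq\gamma)+\seq w$ from $\seq y$, for a time so short that $\dist(\seq\gamma,\cl\domain)\le2r$. For $\norm{\seq a}\le r$, the translate $\seq\gamma-\seq a$ is a $\delta$-path, because $3r\le\delta$ and $(1+L)r\le\delta$. Hence $\mathbf 1_{\mathcal R}(\seq\gamma(t)-\seq a)$ is nondecreasing in $t$. Averaging over $\seq a$ shows that $V(\seq\gamma(t))$ is nonincreasing, which gives \eqref{eq:V}. \qed
\end{proof}

The conditions of Def.~\ref{def:cert} are not convex in $b$. Lem.~\ref{lem:short} suggests a convex substitute: we allow $b$ to increase along disturbed trajectories, but too slowly to get from $0$ to $1$ on a shortcut.

Write $\cl\init$, $\cl\unsafe$ and $\cl\domain$ as finite unions of basic sets. Let $\seq g^\init_j$, $\seq g^\unsafe_j$ and $\seq g^\domain_j$ be the lists of polynomials that define the pieces, with $\pm(1-\norm{\seq y}^2)$ included in each list. For a rational $\eta\in(0,1/K]$, put $N_\eta=\lceil4(n+1)/\eta\rceil^{n+1}$. The ball of radius $2$ in $\Real^{n+1}$ is covered by $N_\eta$ cubes of diameter at most $\eta$. With fresh variables $\seq a,\seq w\in\Real^{n+1}$, consider the following constraints on $b\in\Real[\seq y]$, one for each piece:
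\begin{equation}\label{eq:sdp}
\begin{aligned}
&-b\in\qm(\seq g^\init_j),\qquad b-1\in\qm(\seq g^\unsafe_j),\\
&\frac1{3(N_\eta+1)}-\nabla b(\seq y+K\eta\seq a)\cdot\big(\seq F(\seq y+K\eta\seq a)+K\eta\seq w\big)\\
&\hspace{11em}\in\qm\big(\seq g^\domain_j,\,1-\norm{\seq a}^2,\,1-\norm{\seq w}^2\big).
\end{aligned}
\end{equation}
These constraints are affine in $b$ and in the sum-of-squares multipliers. Bounding the degrees of all unknown polynomials by $D$ gives a semidefinite feasibility problem, which we call $\mathrm{SDP}(\eta,D)$. Its solutions need not be barrier certificates themselves, but they prove safety.

\begin{theorem}[Converse Theorem]\label{thm:converse}
Let $P$ be a problem in $\Real^n$, and let $\rho$ be a profile with
\begin{equation}\label{eq:slow}
\limsup_{s\to\infty}\,s\,\rho(s)^n=\infty,
\end{equation}
for instance $\rho=\rho_\alpha$ with $\alpha<1/n$. The following are equivalent.
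\begin{enumerate}
\item[(a)] $P$ is $\rho$-robustly safe.
\item[(b)] $P$ is $\rho_0$-robustly safe.
\item[(c)] For some $\delta>0$, there is no connecting $\delta$-path.
\item[(d)] $P$ has a strict certificate.
\item[(e)] $\mathrm{SDP}(\eta,D)$ is feasible for some $\eta$ and $D$.
\end{enumerate}
If they hold, the certificate in (d) can be chosen with rational coefficients, and for each sufficiently small $\eta$, $\mathrm{SDP}(\eta,D)$ is feasible for all sufficiently large $D$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(c). Suppose that connecting $\delta$-paths exist for all $\delta>0$, and let $\epsilon>0$. Take $C$ and $\eta_0$ from Prop.~\ref{prop:lift}. By \eqref{eq:slow}, there is an $S$ such that $\eta=(C/S)^{1/n}$ satisfies $\eta\le\eta_0$ and $C\eta\le\epsilon\rho(S)$. The proposition gives a $(C\eta,\rho_0)$-violation of height at most $S$. As $\rho$ is nonincreasing, it is an $(\epsilon,\rho)$-violation. So (a) fails.

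(c)$\Rightarrow$(b). Let $\seq x$ be an $(\epsilon,\rho_0)$-violation. By \eqref{eq:pi}, the curve $\pi(\seq x)$, run in the time $\int\br{\seq x}^{d-1}dt$, is a connecting $2\epsilon$-path.

(b)$\Rightarrow$(a). This holds because $\rho\le1$.

(c)$\Rightarrow$(d). We may assume $\delta\le1$. Take $V$ from Lem.~\ref{lem:smooth} and, by Sard's theorem, a regular value $c\in(0,1)$ of $V$. Putting $\seq w=r\nabla V/\norm{\nabla V}$ in \eqref{eq:V} gives $\Lie_{\seq F}V<0$ on $\cl\domain\cap\{V=c\}$. Thus $V-c$ satisfies the inequalities of Def.~\ref{def:cert}. By compactness, so does every function that is $\mathcal C^1$-close to it on the unit ball. Among these is a polynomial with rational coefficients.

(d)$\Rightarrow$(c). By compactness, for small $\delta$ the certificate $b$ is negative within $\delta$ of $\cl\init$, is positive within $\delta$ of $\cl\unsafe$, and satisfies $\nabla b\cdot(\seq F+\seq w)<0$ whenever $|b(\seq y)|$, $\dist(\seq y,\cl\domain)$ and $\norm{\seq w}$ are all at most $\delta$. Along a $\delta$-path, $b$ therefore cannot pass from a negative to a positive value.

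(c)$\Rightarrow$(e). Let $K\eta\le r$. With $3V-1$ in place of $b$, the three expressions in \eqref{eq:sdp} are strictly positive on the corresponding compact sets. The same is true of a polynomial $b$ that is $\mathcal C^1$-close to $3V-1$ on the ball of radius $2$. Putinar's theorem supplies the multipliers.

(e)$\Rightarrow$(c). Let $b$ solve \eqref{eq:sdp}. Choose $\delta\le\eta$ such that $b\le1/4$ within $\delta$ of $\cl\init$ and $b\ge3/4$ within $\delta$ of $\cl\unsafe$. If there were a connecting $\delta$-path, Lem.~\ref{lem:short} would give a $K\eta$-path with the same endpoints and of duration at most $N_\eta+1$. By the last constraint in \eqref{eq:sdp}, $b$ increases by at most $1/3$ along it. This is a contradiction. \qed
\end{proof}

Conditions (b)--(e) do not mention $\rho$. Taking $\rho=\rho_0$ shows that they are always equivalent and that each implies safety. In particular, every level of the hierarchy is sound.

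\section{Incompleteness above the Threshold}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Let $n\ge16$ and $\alpha>1/(n-15)$. There are a homogeneous polynomial vector field $\seq f$ on $\Real^n$ with rational coefficients and a computable map $\mathsf T\mapsto\seq x_{\mathsf T}\in\mathbb Q^n$ on Turing machines such that the problem
\[
P_{\mathsf T}=\big(\seq f,\ \Real^n,\ \{\seq x_{\mathsf T}\},\ \{\norm{\seq x}\le1\}\big)
\]
is unsafe if $\mathsf T$ halts on the empty input, and has no $(1,\rho_\alpha)$-violation otherwise.
\end{theorem}

The direction of $\seq x$ will carry out a computation while the height of $\seq x$ grows at a bounded rate. Before the computation uses more precision, it must wait until the height is large enough for the disturbance to have decayed. It measures this delay with a counter spread over $k=n-15$ coordinates. Under disturbances of size $\nu$, the counter runs for a time of almost $\nu^{-k}$. The disturbance has then fallen to about $\nu^{\alpha k}$, which is an improvement when $\alpha k>1$.

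Since $\alpha k>1$, we can fix an integer $J\ge4$ with
\begin{equation}\label{eq:J}
\alpha k(J-2)>J+4.
\end{equation}
Put $\beta=2^J$ and $m=\beta/4$. In this section, implied constants may depend on $\alpha$ and on the fixed objects constructed below, but not on $\mathsf T$ or on the stage $\ell$.

\subsection{A Program That Refreshes Its Memory}

Fix a universal deterministic machine $M$ with two stacks over $\{1,2\}$ that pushes at most one symbol per step. On an input word that encodes $\mathsf T$, it halts exactly when $\mathsf T$ does. Our program has $k+3$ stacks over $\{1,\dots,m\}$, namely $k$ counter stacks, the two stacks of $M$, and a buffer. It also has two numerical registers $v$ and $w$.

The program runs forever, in \emph{stages} $\ell=\ell_0,\ell_0+1,\dots$, where $\ell_0$ is at least the length of the input. At the start of stage $\ell$, each counter stack holds $\ell$ symbols. Together they are read as a number with $k\ell$ digits in base $m$, and this number is zero. Initially the buffer is empty and $v=w=2^{-\ell_0}$. A stage repeats the following \emph{round}.
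\begin{enumerate}
\item Treat each stack other than the buffer as follows. Reset the empty buffer, move the contents of the stack to the buffer symbol by symbol, reset the emptied stack, and move the contents back. In the course of this, add one to the counter modulo $m^{k\ell}$, keeping the carry in the finite control.
\item When treating the first counter stack, begin with $v\leftarrow1$, halve $v$ for each symbol moved to the buffer, and then set $w\leftarrow v$.
\item If the counter has overflowed, push a zero digit on each counter stack, perform one step of $M$ unless it has halted, and end the stage.
\end{enumerate}
Stage $\ell$ has $m^{k\ell}$ rounds of $O(\ell)$ instructions each. During this stage, no stack holds more than $\ell+1$ symbols, and $w\in\{2^{-\ell},2^{1-\ell}\}$. Using two copies of the finite control, we number the control states by nonzero integers that are positive until $M$ halts and negative afterwards.

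A stack with contents $a_1\cdots a_j$, top first, is stored as the number $\sum_{i=1}^j2a_i\beta^{1-i}$. This \emph{code} is $0$ for the empty stack and lies in $[2a_1,2a_1+2/3]$ otherwise. Pushing $a$, popping $a$ and resetting are the assignments
\[
z\leftarrow2a+z/\beta,\qquad z\leftarrow\beta(z-2a),\qquad z\leftarrow0.
\]
Resets have no effect on an exact run. Their purpose is to erase errors.

Let $\seq z\in\Real^{k+5}$ consist of the $k+3$ codes together with $v$ and $w$. We arrange the program so that each state $r$ carries one rational affine assignment $z_{i(r)}\leftarrow A_r(\seq z)$, possibly the identity. An \emph{instruction} first determines the next state $r^+$ from $r$ and the tops of the stacks, and then executes the assignment of $r^+$.

\subsection{A Polynomial System That Runs the Program}

Choose the following polynomials with rational coefficients.
\begin{itemize}
\item $\Phi(q,\seq z)$ is within $1/10$ of the next state whenever $q$ is within $1/4$ of a state and each stack coordinate is within $1/4$ of a code. The next state is constant on each of finitely many disjoint compact boxes in these variables, so $\Phi$ exists by the Weierstrass theorem.
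\item $\psi(p)$ vanishes at each state $r$ and has derivative at least $1/2$ on $[r-1/4,r+1/4]$. To obtain it, approximate $p-r$ in $\mathcal C^1$ on these intervals and correct the values at the states by interpolation.
\item $A(p,\seq z)$ and $\chi_i(q)$ are interpolation polynomials. At each state $r$ we have $A(r,\seq z)=A_r(\seq z)$, and $\chi_i(r)$ is $1$ for $i=i(r)$ and $0$ otherwise.
\end{itemize}
For $j=1,\dots,4$, let $\seq c_j$ be the point $(3/5,4/5)$ rotated by $j-1$ counterclockwise quarter turns. We introduce a clock $\seq c\in\Real^2$, pulses $u_1,\dots,u_4$, and scalars $p,q,\zeta$. Write $\seq c^\perp$ for $\seq c$ rotated by one quarter turn. The system is
\begin{equation}\label{eq:machine}
\begin{aligned}
\dot{\seq c}&=w^2\seq c^\perp+(1-\norm{\seq c}^2)\seq c,&\quad
\dot u_j&=w-(w+\norm{\seq c-\seq c_j}^2)u_j,\\
\dot p&=u_1^{2J}(\Phi(q,\seq z)-p)-u_2^{2J}\psi(p),&
\dot q&=u_3^{2J}(p-q),\\
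\dot\zeta&=u_3^{2J}(A(p,\seq z)-\zeta),&
\dot z_i&=u_4^{2J}\chi_i(q)^2(\zeta-z_i).
\end{aligned}
\end{equation}
We abbreviate it as $\dot{\seq\theta}=\seq G(\seq\theta)$. It has $2+4+3+(k+5)=n-1$ variables.

Let $R-\beta$ bound the absolute values of all states and all exact register contents, and put $\mathcal B=[-R-1,R+1]^{n-1}$. For stage $\ell$, put
\[
\omega=2^{-\ell},\qquad\nu=\omega^{J+4},\qquad\mu=\omega^{J+2}.
\]
A point $\seq\theta$ \emph{represents} a configuration $(r,\seq z^*)$ of stage $\ell$ if
\begin{gather}
\big|\norm{\seq c}-1\big|\le\omega,\qquad|\arg\seq c|\le\omega,\qquad|u_j|\le40\omega\quad(j=1,\dots,4),\label{eq:R1}\\
|p|,|\zeta|\le R,\qquad|q-r|\le1/8,\qquad\norm{\seq z-\seq z^*}_\infty\le\omega/4.\label{eq:R2}
\end{gather}
A \emph{cycle} lasts until $\arg\seq c$, followed continuously, reaches $2\pi$.

\begin{lemma}\label{lem:cycle}
Let $\ell$ be sufficiently large. Suppose that $\seq\theta(0)$ represents a configuration $(r,\seq z^*)$ of stage $\ell$ with next state $r^+$, and that $\norm{\dot{\seq\theta}-\seq G(\seq\theta)}\le\nu$. Then the following hold as far as the curve is defined.
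\begin{enumerate}
\item[(i)] The cycle lasts at least $2$ and at most $O(\omega^{-2})$. During it, $\seq\theta$ stays in the interior of $\mathcal B$, and $q$ stays within $1/4$ of the segment between $r$ and $r^+$.
\item[(ii)] At its end, \eqref{eq:R1} holds with $\omega/2$ in place of $\omega$, $|p|,|\zeta|\le R$, and $q=r^++O(\mu)$. Moreover, $\seq z$ is within $O(\mu)$ of the result of applying the assignment of $r^+$ to $\seq z(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the maximal initial part of the cycle on which $\seq\theta\in\mathcal B$ and $\omega/2\le w\le3\omega$. The estimates below show that none of these bounds is attained, so this part is the whole cycle.

\emph{The clock.}
We have $\frac d{dt}\norm{\seq c}=(1-\norm{\seq c}^2)\norm{\seq c}+O(\nu)$. Thus $|\norm{\seq c}-1|\le\omega$ persists, and the bound improves to $\omega/2$ after bounded time. The angular speed is $w^2+O(\nu)\in[\omega^2/5,10\omega^2]$. We divide the cycle into four \emph{phases}, phase $j$ ending when $\arg\seq c=j\pi/2$. Each lasts $\Theta(\omega^{-2})$.

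\emph{The pulses.}
Put $D_i=\norm{\seq c-\seq c_i}^2$. We always have $|u_i|\le2$, because $\frac d{dt}|u_i|\le w(1-|u_i|)+\nu$. The point $\seq c_i$ has squared distance at least $2/5$ from the three closed quarters of the unit circle that do not contain it. Hence in phase $j$ we have $D_i\ge1/3$ throughout for $i\ne j$, and $D_j\ge1/3$ on a final interval of length $\Theta(\omega^{-2})$. Whenever $D_i\ge1/3$,
\[
\tfrac d{dt}|u_i|\le4\omega-|u_i|/3.
\]
It follows, phase by phase, that $|u_i|\le40\omega$ during phase $j$ for $i\neq j$, and that all four pulses satisfy $|u_i|\le20\omega$ at the end of each phase.

Phase $j$ contains an interval of length $\Theta(\omega^{-3/2})$ on which $D_j\le\omega/2\le w$. There, $u_j\le1/3$ implies $\dot u_j\ge w/3-\nu\ge\omega/7$. So $u_j\ge1/3$ on this interval, except for an initial part of length $O(1/\omega)$. For large $\ell$ we obtain
\begin{equation}\label{eq:gain}
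\int_{\text{phase }j}u_j^{2J}\,dt\ge1/\omega.
\end{equation}
The other three pulses satisfy $u_i^{2J}=O(\omega^{2J})=O(\nu)$, since $J\ge4$. Therefore, in phase $j$, the equations for $p,q,\zeta,\seq z$ reduce to the terms containing $u_j^{2J}$, up to errors whose absolute values have integral $O(\nu\omega^{-2})=O(\mu)$. In particular, a variable without such a term moves by $O(\mu)$.

\emph{The instruction.}
Variation of constants gives the following fact. Suppose that
\[
\dot\xi=a(t)\big(\xi^*+g(t)-\xi\big)+\mathit{err}(t),\qquad a\ge0,\quad|g|\le\Delta,\quad\textstyle\int|\mathit{err}|=O(\mu),
\]
where $\xi^*$ is constant and $\xi(0)-\xi^*=O(1)$. Then $\xi$ stays within $\Delta+O(\mu)$ of the segment between $\xi(0)$ and $\xi^*$. If $\int a\ge1/(2\omega)$, it ends within $\Delta+O(\mu)$ of $\xi^*$. We apply this fact together with \eqref{eq:gain}.

In phase 1, the variables $q$ and $\seq z$ move by $O(\mu)$, so $|\Phi(q,\seq z)-r^+|\le1/10$. Hence $p$ ends within $1/8$ of $r^+$.

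In phase 2, as long as $|p-r^+|\le1/4$, the value $\psi(p)$ equals $p-r^+$ times a factor of at least $1/2$. Hence $p$ remains in this interval and ends at $r^++O(\mu)$.

In phase 3, we have $p=r^++O(\mu)$ and $A(p,\seq z)=A_{r^+}(\seq z(0))+O(\mu)$. Hence $q$ ends at $r^++O(\mu)$, and $\zeta$ ends at $A_{r^+}(\seq z(0))+O(\mu)$.

In phase 4, we have $\chi_i(q)^2\ge1/2$ for $i=i(r^+)$, and $\chi_i(q)^2=O(\mu^2)=O(\nu)$ for all other $i$. Hence $z_{i(r^+)}$ ends at $A_{r^+}(\seq z(0))+O(\mu)$, and the other registers move by $O(\mu)$.

In each of these applications, the initial value is within $O(\mu)$ of $[-R,R]$, the target lies in $[-R+1,R-1]$, and $\Delta\le1/10$. So $\seq\theta$ stays in the interior of $\mathcal B$. The only nontrivial assignment to $w$ is $w\leftarrow v$, and it occurs when the exact value of $v$ is $\omega$. By \eqref{eq:R2}, $w$ therefore stays within $O(\mu)$ of $[3\omega/4,9\omega/4]$. This justifies the assumption made at the start. \qed
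\end{proof}

\begin{lemma}\label{lem:run}
Let $\ell_0$ exceed a constant independent of $\mathsf T$. Suppose that $\seq\theta(0)$ represents the initial configuration, with register errors at most the value of $\nu$ for stage $\ell_0$. Suppose also that in each cycle $\norm{\dot{\seq\theta}-\seq G(\seq\theta)}\le\nu$, where $\nu$ refers to the stage of the instruction with the same index. Then the values of $\seq\theta$ at the starts of successive cycles represent the successive configurations of the program.
\end{lemma}

\begin{proof}
We use induction on the number of cycles. By Lem.~\ref{lem:cycle}, only the bound on $\seq z-\seq z^*$ in \eqref{eq:R2} needs to be checked.

For a stack that currently holds $j$ symbols, consider the weighted error $\beta^j|z_i-z_i^*|$. An exact push or pop preserves it, and an exact reset makes it zero. By Lem.~\ref{lem:cycle}, a cycle of stage $\ell$ adds at most $O(\beta^{\ell+1}\mu)=O(\omega^2)$ to it. The initial weighted error obeys the same bound. Every stack is reset in every round, so only the current round and the previous one contribute. They contain $O(\ell)$ cycles, and $\omega$ changes between them by a factor of at most $2$. Thus the weighted error, and hence the error itself, is $O(\ell\omega^2)$.

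The register $v$ is set to $1$ in every round and is otherwise only halved. The register $w$ is overwritten by $v$ in every round. Their errors are therefore $O(\ell\mu)$. For large $\ell_0$, all errors are at most $\omega/8$, which gives \eqref{eq:R2} even when a new stage begins. \qed
\end{proof}

\subsection{Placing the System at Infinity}

We now prove Thm.~\ref{thm:hard}.

\begin{proof}
On the half-space $x_n>0$, use the coordinates $(\seq\theta,s)$ given by $\seq x=e^s(\seq\theta,1)$. With $d=\deg\seq G\ge2$, define
\[
\seq f(\seq x)=x_n^d\,\big(\seq G(\seq\theta)+q\,\seq\theta,\ q\big).
\]
This extends to a homogeneous polynomial field of degree $d$ on $\Real^n$ with rational coefficients. Let $\dot{\seq x}=\seq f(\seq x)+(\seq\xi,\xi_n)$ with $\seq\xi\in\Real^{n-1}$. In the time $\tau=\int x_n^{d-1}dt$, we have
\begin{equation}\label{eq:chart}
\frac{d\seq\theta}{d\tau}=\seq G(\seq\theta)+\frac{\seq\xi-\xi_n\seq\theta}{x_n^d},\qquad
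\frac{ds}{d\tau}=q+\frac{\xi_n}{x_n^d}.
\end{equation}
While $\seq\theta\in\mathcal B$ and $s\ge1$, we have $x_n\le\br{\seq x}=O(x_n)$. For a $(1,\rho_\alpha)$-violation, both error terms in \eqref{eq:chart} are then $O(s^{-\alpha})$. By \eqref{eq:J},
\begin{equation}\label{eq:budget}
s\ge\tfrac12m^{k(\ell-1)}\quad\Longrightarrow\quad s^{-\alpha}=O\big(\omega^{\alpha k(J-2)}\big)=o(\nu)\qquad(\ell\to\infty).
\end{equation}

Let $\ell_0$ be the larger of the length of the input for $\mathsf T$ and a sufficiently large constant. Let $\seq\theta_{\mathsf T}$ be the point with $\seq c=(1,0)$, $u_j=p=\zeta=0$, and $(q,\seq z)$ equal to the initial configuration. Put $\Lambda=m^{k\ell_0}$ and $\seq x_{\mathsf T}=3^\Lambda(\seq\theta_{\mathsf T},1)$. This point is rational and computable from $\mathsf T$.

Suppose that $\mathsf T$ halts, and consider the exact solution from $\seq x_{\mathsf T}$. By Lem.~\ref{lem:cycle} and Lem.~\ref{lem:run}, $\seq\theta$ stays in $\mathcal B$ for all $\tau\ge0$, and eventually $q\le-3/4$ forever. So $s\to-\infty$, and $\seq x$ enters the unit ball at a finite value of $\tau$, hence at a finite value of $t$. Thus $P_{\mathsf T}$ is unsafe.

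Suppose that $\mathsf T$ does not halt and that $\seq x$ is a $(1,\rho_\alpha)$-violation. Since $\norm{\seq x(0)-\seq x_{\mathsf T}}\le\br{\seq x(0)}$, we have $\br{\seq x(0)}\ge\norm{\seq x_{\mathsf T}}/2\ge e^\Lambda$. The condition on the initial point then gives $\norm{\seq x(0)-\seq x_{\mathsf T}}=O(\Lambda^{-\alpha})\norm{\seq x_{\mathsf T}}$. Hence $x_n(0)>0$, $s(0)\ge\Lambda$, and, by \eqref{eq:budget}, $\norm{\seq\theta(0)-\seq\theta_{\mathsf T}}\le\nu$.

We claim that each stage $\ell$ reached by the curve begins with $s\ge m^{k(\ell-1)}$, and that $s$ increases throughout it. The first assertion holds for $\ell_0$. Within stage $\ell$, as long as $\seq\theta\in\mathcal B$ and $s\ge\frac12m^{k(\ell-1)}$, the error terms in \eqref{eq:chart} are at most $\nu$ by \eqref{eq:budget}. The two lemmas then apply. They keep $\seq\theta$ in the interior of $\mathcal B$ and give $q\ge3/4$, since all states of the run are positive. So $ds/d\tau\ge1/2$, and neither condition can fail during the stage. The stage has $m^{k\ell}$ rounds, each lasting at least $2$, so the next stage begins with $s\ge m^{k\ell}$. This proves the claim.

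In particular, $s\ge\Lambda$ along the whole curve. At its endpoint, the distance to the unit ball is $\norm{\seq x}-1>\br{\seq x}/2\ge\rho_\alpha(\log\br{\seq x})\br{\seq x}$. This contradicts the definition of a violation. \qed
\end{proof}

\section{The Threshold for Completeness}\label{sec:threshold}

Call a sound effective method \emph{complete for $\rho$} if it contains every $\rho$-robustly safe rational problem. Completeness in a fixed dimension is defined in the same way.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
For every profile $\rho$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\limsup_{s\to\infty}s^\alpha\rho(s)=\infty$ for every $\alpha>0$.
\item[(ii)] For every $\rho$-robustly safe problem, in any dimension, some $\mathrm{SDP}(\eta,D)$ is feasible.
\item[(iii)] Some sound effective method is complete for $\rho$.
\end{enumerate}
Moreover, let $\alpha_n$ be the supremum of those $\alpha$ for which some sound effective method is complete for $\rho_\alpha$ in dimension $n$. Then
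\[
\frac1n\le\alpha_n\le\frac1{n-15}\qquad\text{for all }n\ge16.
\]
\end{theorem}

\begin{proof}
Let $\mathcal S$ be the set of rational problems that have a strict certificate with rational coefficients. For given $P$ and $b$, Def.~\ref{def:cert} is a first-order sentence over the reals, so $\mathcal S$ is recursively enumerable. By Thm.~\ref{thm:converse}, it is a sound effective method.

(i)$\Rightarrow$(ii). Taking $\alpha=1/n$ in (i) gives \eqref{eq:slow}, and Thm.~\ref{thm:converse} applies.

(ii)$\Rightarrow$(iii). Condition (e) of Thm.~\ref{thm:converse} implies (d) with rational coefficients, so $\mathcal S$ is complete for $\rho$.

(iii)$\Rightarrow$(i). If (i) fails, then $\rho\le C\rho_\alpha$ for some $C,\alpha>0$. Choose $n\ge16$ with $\alpha>1/(n-15)$, and take the problems $P_{\mathsf T}$ of Thm.~\ref{thm:hard}. Every $(1/C,\rho)$-violation is a $(1,\rho_\alpha)$-violation. So $P_{\mathsf T}$ is $\rho$-robustly safe if $\mathsf T$ does not halt, and it is unsafe otherwise. A sound effective method that is complete for $\rho$ would enumerate the nonhalting machines, which is impossible.

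The same argument with $n$ fixed gives $\alpha_n\le1/(n-15)$. By Thm.~\ref{thm:converse}, $\mathcal S$ is complete for $\rho_\alpha$ in dimension $n$ whenever $\alpha<1/n$, so $\alpha_n\ge1/n$. \qed
\end{proof}

For example, a relative margin of order $1/\log\log\norm{\seq x}$ suffices in every dimension. A relative margin of order $1/\log\norm{\seq x}$ does not suffice for any method in dimension $17$.

We also obtain an approximate decision procedure, in the spirit of \cite{gao12,ratschan14}, with no bound on either time or space.

\begin{corollary}
There is an algorithm that, given a rational problem $P$ and a rational $\epsilon>0$, always terminates and returns either a strict certificate for $P$ or an $(\epsilon,\rho_0)$-violation of $P$.
\end{corollary}

\begin{proof}
Enumerate, in parallel, the rational polynomials and the piecewise linear curves with rational nodes and break times. Whether a candidate is a strict certificate, or an $(\epsilon,\rho_0)$-violation, is a first-order sentence and can be decided. If there is no rational strict certificate, Thm.~\ref{thm:converse} gives an $(\epsilon/2,\rho_0)$-violation. Interpolate it linearly on a fine mesh. The slopes are local averages of its derivative, so the interpolant is a $(3\epsilon/4,\rho_0)$-violation. A small rational perturbation of the nodes and break times gives a candidate that is accepted. \qed
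\end{proof}

\section{Conclusion}\label{sec:summary}

We have shown that the semialgebraic functions introduced in \cite{wu24}, used with the strict barrier condition on the closed hemisphere, certify exactly the problems that are safe under small relative errors. A single sound SDP hierarchy verifies the same class. The class does not grow when the tolerated error decays like $(\log\norm{\seq x})^{-\alpha}$ with $\alpha<1/n$. For $n\ge16$ and $\alpha>1/(n-15)$, no sound effective method is complete.

Several questions remain. We have not determined $\alpha_n$ exactly, and we have no upper bound on it for $n\le15$. We give no bound on the degrees of the certificates, and the constants in \eqref{eq:sdp} are chosen for the proof, not for numerical use. Finally, disturbances of size $\epsilon\br{\seq x}^d$ are large in directions where the leading part of $\seq f$ vanishes. For such systems, it would be useful to have an analogue of Thm.~\ref{thm:converse} for a compactification adapted to the field.

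\end{document}
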